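# Lower bounds on the size of convex programs for binary response models with random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu and Koenker (2018) compute the nonparametric maximum likelihood estimator for binary response with $d$ random coefficients by a convex program with $O(n^d)$ constraints. We show that for fixed $d\ge2$ this order cannot be improved, even with arbitrary auxiliary variables. Suppose that the covariate vector has $2d-1$ atoms in general position, and that at each atom the random index is nondegenerate and the price has a positive continuous density. Then, with probability tending to one, every formulation that is exact for all frequency weights needs order $n^d$ linear, second-order cone or exponential cone constraints. Now suppose that the covariate takes finitely many values, with evenly spaced prices at $2d-1$ values in general position. A linear formulation that gives the maximal unweighted log likelihood to within $B\le cn$ for every response vector then needs order $(n/(B+1))^d$ inequalities, which is sharp up to logarithmic factors. The number $2d-1$ is also sharp: with fewer covariate values, order $n^{d-1}$ inequalities suffice, up to logarithmic factors. No complexity hypothesis is used.

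## 1. Introduction

Nonparametric maximum likelihood estimation of a mixing distribution was put on a general footing by Kiefer and Wolfowitz (1956). Cosslett (1983) brought the method to binary choice, and Ichimura and Thompson (1998) extended it to random slopes. Much of its current appeal is due to convexity. As Koenker and Mizera (2014) emphasized, once the feasible likelihood vectors have been described by constraints, a general purpose solver can do the rest. We ask how short that description can be.

The model is
$$y_i=1\{(1,z_i^\top)\eta_i\ge v_i\},\qquad i=1,\dots,n,$$
with covariates $z_i\in\mathbb R^{d-1}$ and prices $v_i\in\mathbb R$. The coefficients $\eta_i\in\mathbb R^d$ are drawn from an unknown distribution $F_0$, independently of $(z_i,v_i)$. Given values of any fixed coefficients can be absorbed into $v_i$.

Gu and Koenker (2018) compute the nonparametric maximum likelihood estimator (NPMLE) by enumerating the $O(n^d)$ cells cut out by the hyperplanes $(1,z_i^\top)\eta=v_i$. They discard the cells that are not locally maximal and optimize over the masses of the others. Counting cells does not show that a program of this size is necessary. A polytope with many vertices may have few facets, or may be the projection of a polytope with few facets. We shall see that such savings do occur when $z$ takes at most $2d-2$ values. Our main results show that, with well dispersed prices, they are reduced to a constant factor once there are $2d-1$ values in general position.

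The study of descriptions with auxiliary variables, known as extended formulations, goes back to Yannakakis (1991). Fiorini et al. (2015) and Rothvoss (2017) proved exponential lower bounds for polytopes of combinatorial optimization, and Braun et al. (2015) treated approximate formulations. Here the task is to determine the order of a polynomial. A recent result of that kind is the near-cubic bound for spanning trees in arXiv:2612.14834.

The closest precedent for our conclusion is due to Kwan, Sauermann and Zhao (2022). They construct polytopes of dimension $N^{o(1)}$ with at most $N$ vertices that need $N^{1-o(1)}$ inequalities. Our polytopes have larger dimension, but they are dictated by the data, and they need a constant fraction of their number of vertices. For half-space problems, hardness when $d$ is part of the input is classical (Johnson and Preparata, 1978). We know of no earlier superlinear lower bound on formulations of this likelihood problem with $d$ fixed.

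Section 2 describes the bivariate case, and Section 3 states the results. Section 4 presents the construction on which both lower bounds rest. The proofs appear in Appendix A.

## 2. Bivariate Randomness

In any dimension, let $s(\eta)\in\{0,1\}^n$ have coordinates $s_i(\eta)=1\{(1,z_i^\top)\eta\ge v_i\}$. The choice probabilities permitted by the model form the polytope
$$P=\operatorname{conv}\{s(\eta):\eta\in\mathbb R^d\},$$
which has one vertex for each cell. The NPMLE maximizes
$$\ell_y(q)=\sum_{i:y_i=1}\log q_i+\sum_{i:y_i=0}\log(1-q_i)$$
over $q\in P$.

Take $d=2$ and suppose that $z$ has two values. There can be about $n^2/4$ cells. However, the two indices $\eta_1+z\eta_2$ can have any pair of marginal distributions. The only restriction on $q\in[0,1]^n$ is therefore that it be a nonincreasing function of price at each value of $z$, and $n+2$ inequalities describe $P$.

Now let $z$ take the values $0,1,2$. The three indices satisfy $u_1-2u_2+u_3=0$. To describe $P$ we must say which triples of distributions can be coupled so that this equation holds. For the samples considered below, this takes order $n^2$ inequalities.

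The difficulty is arithmetic. Fix a frequency $\alpha$ and look at $\alpha u_1$, $2\alpha u_2$ and $\alpha u_3$ modulo one. If two of them are close to zero, so is the third. We combine this observation at several random frequencies to produce valid inequalities for $P$. Any one constraint of a formulation turns out to account, on average, for only a bounded number of the cells at which such an inequality has a prescribed positive slack.

## 3. Multivariate Randomness

Fix $d\ge2$ and put $L=2d-1$.

**Assumption 1.** There are covariate values $\zeta_1,\dots,\zeta_L$, called *levels*, such that any $d$ of the vectors $a_l=(1,\zeta_l^\top)^\top$ are linearly independent.

When $d=2$, any three distinct numbers qualify. Observation $i$ is *at level $l$* if $z_i=\zeta_l$. A set $X\subset\mathbb R^d$ is *$h$-separated* if $\max_l|a_l^\top(x-x')|\ge h$ for all distinct $x,x'\in X$. The letters $c$ and $C$ denote positive constants whose values may change between occurrences.

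A formulation must be required to serve more than one objective, since otherwise the single point that solves the problem would do. The two stages of the Gu–Koenker construction suggest two requirements. Their enumeration of cells uses only covariates and prices, so it serves every response vector. Their reduction to locally maximal cells uses the responses, but it serves every reweighting of the observations.

### 3.1. Formulations built from covariates and prices

A *linear formulation of size $t$* consists of a polyhedron $Q$ and an affine map $g$ such that $G=g(Q)\subset[0,1]^n$. The polyhedron is defined by $t$ linear inequalities and any number of equations, in any number of variables. The *error* of the formulation is
$$\max_{y\in\{0,1\}^n}\Big|\max_{q\in G}\ell_y(q)-\max_{q\in P}\ell_y(q)\Big|.$$
Neither $G\subset P$ nor $P\subset G$ is required.

**Theorem 1.** *Let the $z_i$ lie in a fixed finite set containing levels that satisfy Assumption 1, and let $I$ be a fixed bounded open interval. There are $c,C>0$, depending only on this set and on $I$, with the following property. Let $B\ge0$ and $0<h\le c$. Suppose that, at each level, every open subinterval of $I$ of length $h$ contains at least $C(B+1)$ of the prices. Then every linear formulation with error at most $B$ has size at least $ch^{-d}$.*

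**Remark.** Suppose that each level has a fixed positive share of the observations, with prices evenly spaced across $I$. The bound then becomes $c(n/(B+1))^d$ for $B+1\le cn$.

Suppose instead that the design is an iid sample, with each level having positive probability and a conditional price density bounded below on $I$. By Chernoff's inequality, with probability tending to one, every subinterval of length $h\ge C(\log n)/n$ contains at least $cnh$ prices at each level. The bound then becomes $c(n/(B+\log n))^d$ for $B\le cn$. ∎

Thinning the arrangement attains these bounds to within a factor of order $(\log n)^d$.

**Proposition 1.** *Suppose that $z$ takes a fixed number $L'$ of values. For every integer $1\le b\le n/2$ there is a linear formulation of size $O((n/b)^d)$ with error at most $2b+2L'b\log(2n/b)$.*

### 3.2. Formulations that use the responses

We now fix the responses and allow nonlinear constraints. The *height* of a finite dimensional convex set is the largest number of members in a strictly increasing chain of its nonempty faces. A half-line has height 2, and a second-order cone of any dimension has height at most 3. The three dimensional exponential and power cones have height at most 4. The cone of positive semidefinite matrices of order $k$ has height $k+1$.

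A *convex formulation of size $t\ge1$ and height $\kappa$* consists of a set
$$Q=\{\omega:\lambda_k(\omega)\in K_k,\ k=1,\dots,t\}$$
and an affine map $g$ with $G=g(Q)\subset[0,\infty)^n$. Here $\omega$ ranges over any finite dimensional affine space, the $\lambda_k$ are affine maps, and the $K_k$ are convex sets of height at most $\kappa$.

Put $A_i(\eta)=1\{s_i(\eta)=y_i\}$. The formulation is *exact* if, for every vector $w$ of nonnegative integer weights, $\sum_iw_i\log q_i$ attains a maximum over $q\in G$ equal to its maximum over $\operatorname{conv}\{A(\eta):\eta\in\mathbb R^d\}$. Terms with $w_i=0$ are omitted. The Gu–Koenker program on locally maximal cells is exact, with height 2 and size $O(n^d)$.

A point $x\in\mathbb R^d$ is *$h$-bracketed* if at each level $l$ there are observations $i,i'$ with
$$y_i=1,\qquad y_{i'}=0,\qquad v_i\le a_l^\top x<v_{i'}\le v_i+h.$$

**Theorem 2.** *Under Assumption 1 there is $c>0$, depending only on the levels, with the following property. For any sample, any $h>0$ and any $h$-separated set $X$ of $h$-bracketed points, every exact convex formulation of height $\kappa$ has size at least $c^\kappa|X|$.*

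Observations away from the levels are unrestricted in this theorem.

**Corollary 1.** *Let the data be an iid sample from the model, and let Assumption 1 hold. Suppose that for each $l$ the level $\zeta_l$ has positive probability, the price has a positive continuous density given $z=\zeta_l$, and $a_l^\top\eta$ is nondegenerate under $F_0$. Then for large $n$, with probability at least $1-e^{-cn}$, every exact convex formulation of height $\kappa$ has size at least $c^\kappa n^d$. On this event the smallest size is of exact order $n^d$ for each fixed $\kappa\ge2$.*

**Remark.** A representation of $P$ itself yields an exact formulation when $q_i$ is replaced by $1-q_i$ wherever $y_i=0$. So for these samples every polyhedron projecting onto $P$ has order $n^d$ facets or more.

The conclusion of Corollary 1 also survives all sufficiently small perturbations of the covariates and prices in the realized sample, as we verify after its proof. Thus $n^d$ is the worst case order for arrangements in general position as well. ∎

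### 3.3. Covariates with few values

**Theorem 3.** *If $z$ takes values in a fixed set of $L'$ points, then $P$ is an affine image of a polyhedron defined by $O(n^{\lceil L'/2\rceil}(\log n)^C)$ inequalities, whatever the prices. For $L'\le2d-2$ this is $O(n^{d-1}(\log n)^C)$.*

Consequently the $2d-1$ levels in Assumption 1 cannot be replaced by fewer.

## 4. A Random Family of Valid Inequalities

Given $h>0$, call $u\in\mathbb R^L$ a *reading* of $\eta$ if $|u_l-a_l^\top\eta|\le2h$ for all $l$. This tolerance will let us implement functions of the indices using only the observed prices.

**Lemma 1.** *Under Assumption 1 there are $\rho,\tau\in(0,1)$, $C>0$ and an integer $j\ge1$, depending only on the levels, with the following property. For every finite nonempty $h$-separated set $X$ there are random sets $U,Z\subset X$ and random functions $\varphi_l:\mathbb R\to[-1,L]$ such that, with $f(u)=1+\sum_l\varphi_l(u_l)$:*

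*(a) $f\ge0$ at all readings of all $\eta\in\mathbb R^d$, $f=1$ at all readings of points of $U$, and $f=0$ at all readings of points of $Z$.*

*(b) $|U|\ge\rho|X|$.*

*(c) Call $T\subset X$ "bad" if $T\cap U\ne\emptyset$ and $|T\cap Z|<\tau|T|$. Every nonempty $T\subset X$ has a nonrandom subset $T'$, with $|T'|^j\ge|T|^2/C$, such that each fixed nonempty $T''\subset T'$ is bad with probability at most $C|T''|^{-j}$.*

We use part (c) through the following partitions. Fix $\theta\in(0,1]$. Apply (c) to $T$, remove a nonrandom piece $T''\subset T'$ with $|T''|\ge\theta|T'|$, and repeat on the remainder. Any partition of $T$ obtained this way is a *$\theta$-partition*.

**Lemma 2.** *In a $\theta$-partition, the expected number of points lying in bad pieces is at most $C_0\theta^{-j}$, where $C_0$ depends only on the levels. Consequently, for every $T\subset X$,*
$$\mathbb E\big(\tau|T\cap U|-|T\cap Z|\big)_+\le C_0.\tag{1}$$

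The right side of (1) does not grow with $T$ or $X$. This is why the lower bounds lose no logarithmic factor.

**Remark.** Several ingredients are borrowed. Random multiplication modulo one is a form of almost linear hashing, as used by Baran, Demaine and Pătraşcu (2008). The extraction of $T'$ is in the spirit of the sunflower lemma of Erdős and Rado (1960). The counting behind (a) resembles that for frameproof codes (Boneh and Shaw, 1998).

The proof of Theorem 1 uses a signed measure in the manner of the hyperplane separation bound; see Rothvoss (2017). The proof of Theorem 2 combines the covering argument described by Fiorini et al. (2013) with the use of short chains of faces, due to Fawzi (2019) and Saunderson (2020). ∎

## 5. Conclusion

Under the conditions of Corollary 1, assigning a variable to each locally maximal cell is within a constant factor of the most economical exact formulation of bounded height. For the designs discussed after Theorem 1, thinning the arrangement is within logarithmic factors of the best linear approximation.

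These results have limits. The constants supplied by Lemma 1 are extremely small, so the bounds settle orders of growth and say nothing useful at small sample sizes. They concern the size of formulations, and they do not bound the running time of methods, such as column generation, that adapt the constraints to a single objective. They also leave open the use of large semidefinite blocks, and the typical size when the distribution of $z$ has no atoms.

## Appendix A. Proofs

### Proof of Lemma 1

Write $\langle x\rangle$ for the distance from a real number $x$ to the nearest integer.

*Step 1: Constants.* By Assumption 1, any $d+1$ of the $a_l$ satisfy a linear relation in which no coefficient is zero. Fix one relation for each such subset, scaled so that all coefficients have modulus at least one. Let $\Gamma$ be the finite set of all these coefficients, and put $\gamma_*=\max_{\gamma\in\Gamma}|\gamma|$ and $m=L|\Gamma|$.

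The Fourier coefficients of $\cos^{2M}(\pi x)$ are nonnegative and sum to one. The constant coefficient $\binom{2M}{M}4^{-M}$ is at least $1/(2M+1)$ and tends to zero. We can therefore choose, in this order:

- an integer $M_1$ whose constant coefficient is at most $1/(8m)$;
- a number $0<\varepsilon<1/(12d)$ with $\cos^{2M_1}(6\pi d\varepsilon)\ge1/2$;
- an integer $M_2\ge1$ with $\cos^{2M_2}(\pi\varepsilon)\le\sigma$, where $\sigma=(2M_2+1)^{-m}/3$.

Note that $\sigma\le1/(8m)$. Let $\mathcal B$ consist of $a_1,\dots,a_L$ and all integer combinations of the $m$ vectors $\gamma a_l$ with coefficients of modulus at most $M_2$. Put $j=2^{|\mathcal B|+1}$. The lemma is invariant under rescaling, so we may assume $h=\varepsilon/(2\gamma_*)$.

*Step 2: Construction.* Assign to the nonempty sets $S\subset\{1,\dots,L\}$ disjoint blocks $D_S$ of $Lj+1$ indices each, and put $D_\emptyset=\emptyset$. Number all the indices $1,\dots,R$. Let $\alpha_1,\dots,\alpha_R$ be independent and uniform on $[0,1]$.

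Map $x\in X$ to the point $(\alpha_r\gamma a_l^\top x\bmod1)_{r,\gamma,l}$ of the $Rm$ dimensional torus. Divide the torus into $\lceil1/\varepsilon\rceil^{Rm}$ boxes of side at most $\varepsilon$. Let $U$ be the preimage of a most populated box, and let $\xi\in U$, making both choices by a fixed rule. Then (b) holds with $\rho=\lceil1/\varepsilon\rceil^{-Rm}$.

Say that a coordinate $u_l$ is

- *low at $r$* if $\langle\alpha_r\gamma(u_l-a_l^\top\xi)\rangle\le3\varepsilon$ for all $\gamma\in\Gamma$;
- *high at $r$* if $\langle\alpha_r\gamma(u_l-a_l^\top\xi)\rangle>5d\varepsilon$ for all $\gamma\in\Gamma$.

It has *label $S$*, possibly empty, if it is high on $D_S$ and low elsewhere, with at most $j$ exceptional indices. There is at most one label, since every nonempty block has more than $2j$ indices. Define
$$\varphi_l(u_l)=\begin{cases}0&\text{if the label is }\emptyset,\\-1/|S|&\text{if the label is }S\text{ and }l\in S,\\L&\text{otherwise.}\end{cases}$$
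Let $Z$ be the set of points of $X$ at all of whose readings $f$ vanishes.

*Step 3: Proof of (a).* The error in a reading changes each phase by at most $2h\gamma_*=\varepsilon$. All coordinates of a reading of a point of $U$ are therefore low at every $r$, and $f=1$ there.

Now let $u$ be a reading of an arbitrary $\eta$. If $d$ coordinates are low at $r$, then no other coordinate is high at $r$. Indeed, the relation among the $d+1$ vectors concerned bounds one phase of the other coordinate by $3d\varepsilon+(d+1)\varepsilon\le5d\varepsilon$.

If some $\varphi_l(u_l)=L$, then $f\ge1+L-(L-1)>0$. If all labels are empty, then $f=1$. In the remaining case every coordinate has a label, and some nonempty label $S$ occurs, on a set of coordinates $N_S\subset S$. Since $|D_S|>Lj$, some $r\in D_S$ is exceptional for no coordinate. At this $r$ the coordinates in $N_S$ are high and all the others are low. Hence $|N_S|\ge L-(d-1)=d$. As $2d>L$, no second nonempty label occurs, and
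$$f=1-|N_S|/|S|\ge0.$$

*Step 4: The set $T'$.* Call a vector $b$ *flat* on a set if the values $b^\top x$ at its points differ by less than $h$. Call it *spread* if the values at distinct points differ by at least one.

Sort a list of $s$ real numbers into consecutive half-open intervals of length $h$. Either one interval contains at least $\sqrt s$ of them, or at least $\sqrt s$ intervals are occupied. In the second case, at least $\sqrt s/(\lceil1/h\rceil+1)$ of the numbers are mutually at distance one or more. Applying this to each $b\in\mathcal B$ in turn gives $T'\subset T$ on which every $b\in\mathcal B$ is flat or spread, with $|T'|\ge c|T|^{2/j}$.

Fix $T''\subset T'$. We may assume $|T''|\ge2$, since the bound in (c) is trivial for singletons. Let $S$ be the set of $l$ for which $a_l$ is spread on $T'$. It is nonempty because $X$ is $h$-separated. Fix $x\in T''$. For a given $\alpha$, call $w\in T''-x$

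- *near* if $\langle\alpha\gamma a_l^\top w\rangle\le\varepsilon$ for all $\gamma$ and all $l$;
- *far* if $\langle\alpha\gamma a_l^\top w\rangle>6d\varepsilon$ for all $\gamma$ and all $l\in S$.

*Step 5: One frequency.* Let $Y\subset T''-x$ be fixed and nonempty, and let $\alpha$ be uniform on $[0,1]$. We claim that, with probability at least $1-C/|Y|$, the near points and the far points each make up at least a fraction $\sigma$ of $Y$.

The indicator of $[0,1]$ is majorized by
$$\frac{\pi^2}{4}\left(\frac{\sin\pi(\alpha-1/2)}{\pi(\alpha-1/2)}\right)^2.$$
This function has integral $\pi^2/4$, and its Fourier transform vanishes outside $(-1,1)$. Hence, for any spread vector $b$,
$$\mathbb E\,\Big|\frac1{|Y|}\sum_{w\in Y}e^{2\pi i\alpha b^\top w}\Big|^2\le\frac{\pi^2}{4|Y|}.$$
Apply this to the spread members of $\mathcal B$. Apply it also to the vectors $k\gamma a_l$ with $l\in S$ and integer $0<|k|\le M_1$, which are spread because $|\gamma|\ge1$. With probability at least $1-C/|Y|$, all these averages have modulus at most $\sigma$. Suppose that this event occurs.

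For $l\in S$ and $\gamma\in\Gamma$, the average of $\cos^{2M_1}(\pi\alpha\gamma a_l^\top w)$ over $Y$ is at most $1/(8m)+\sigma\le1/(4m)$. So at most a fraction $1/(2m)$ of $Y$ has $\langle\alpha\gamma a_l^\top w\rangle\le6d\varepsilon$. At least half of $Y$ is therefore far.

Next consider
$$\psi(w)=\prod_{\gamma,l}\cos^{2M_2}(\pi\alpha\gamma a_l^\top w).$$
This is a convex combination of the functions $\cos(2\pi\alpha b^\top w)$, $b\in\mathcal B$, with weight at least $3\sigma$ on $b=0$. The flat terms are nonnegative, because for them $|b^\top w|<h\le1/4$. The spread terms together contribute at least $-\sigma$ to the average. Thus $\psi$ averages at least $2\sigma$ over $Y$. Since $\psi\le1$ everywhere and $\psi\le\sigma$ at points that are not near, the claim follows.

*Step 6: All frequencies.* Put $Y_0=T''-x$ and reveal the $\alpha_r$ in order. The target at step $r$ is to be far if $r\in D_S$, and near otherwise. If at least a fraction $\sigma$ of $Y_{r-1}$ meets the target, let $Y_r$ consist of those points. If not, record a *fault* and put $Y_r=Y_{r-1}$.

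With $\tau=\sigma^R$ we always have $|Y_r|\ge\tau|T''|$. The set $Y_{r-1}$ depends only on $x$ and the earlier frequencies. By Step 5, each step has conditional fault probability at most $C/(\tau|T''|)$. The probability of more than $j$ faults is thus at most
$$\binom R{j+1}\left(\frac{C}{\tau|T''|}\right)^{j+1}.$$
Taking a union over $x\in T''$, we find that, outside an event of probability $C|T''|^{-j}$, every starting point $x$ has at most $j$ faults.

Outside that event, suppose that $x\in T''\cap U$. Let $w$ belong to the corresponding $Y_R$, and let $u$ be a reading of $x+w$. Each phase of $u_l$ is within $2\varepsilon$, modulo one, of $\alpha_r\gamma a_l^\top w$. If $l\notin S$, then $|\gamma a_l^\top w|\le\varepsilon$, so $u_l$ is low at every $r$ and has the empty label. If $l\in S$, then $u_l$ is low whenever $w$ is near. It is high whenever $w$ is far, because $6d-2\ge5d$. It therefore has label $S$.

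Hence $f(u)=1-|S|/|S|=0$. We conclude that $x+Y_R\subset T''\cap Z$, so $T''$ is not bad. ∎

### Proof of Lemma 2

Suppose that $r_i$ points remain just before the piece $T_i$ is removed. By Lemma 1(c), this piece is bad with probability at most $C^2\theta^{-j}r_i^{-2}$. Since $|T_i|=r_i-r_{i+1}$,
$$\sum_i|T_i|\,r_i^{-2}\le\sum_{r\ge1}r^{-2}<2.$$
This proves the first assertion. For (1), take $\theta=1$ and note that a piece that is not bad satisfies $\tau|T_i\cap U|\le|T_i\cap Z|$. ∎

### Proof of Theorem 1

We show that a small formulation admits a point that imitates a signed mixing distribution. We then choose responses for which this point beats every proper mixture. Let $L'$ be the number of covariate values. By translating the prices and $\eta_1$, we may assume $0\in I$.

*Step 1: Two additional zeros of $f$.* Let $\mathcal C=\{(a_l^\top\eta)_{l\le L}:\eta\in\mathbb R^d\}$. This subspace contains the constant vectors, and any member with $d$ zero coordinates is zero. It contains no nonconstant indicator vector $1_S$, because one of $1_S$ and $1-1_S$ has at least $d$ zeros.

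For disjoint $S,S'$, if $1_S+\theta1_{S'}\in\mathcal C$ for two values of $\theta$, then both indicators belong to $\mathcal C$. By avoiding finitely many ratios, we can thus choose $v_-<0<v_+$ in $I$ so that no nonconstant vector of $\{0,v_-,v_+\}^L$ lies in $\mathcal C$. Choose $\delta>0$ so that all these nonconstant vectors are more than $2\delta$ from $\mathcal C$ in the supremum norm, and so that $2\delta<\min(v_+,-v_-)$.

Take $h\le\delta/4$, small enough that $[v_--h,v_++h]\subset I$. Choose an $h$-separated set $X$ of $N\ge ch^{-d}$ points such that $|(1,z^\top)x|\le\delta/2$ for all $x\in X$ and all covariate values $z$. Apply Lemma 1. Keep $\varphi_l$ on $[-\delta,\delta]$, redefine it as $-1/L$ within distance $\delta$ of $v_\pm$, and redefine it as $L$ everywhere else.

Property (a) is preserved. If a coordinate of a reading lies outside the three windows, then $f>0$. Otherwise the choice of $\delta$ forces all coordinates into the same window. In the middle window, which contains all readings of $X$, the function $f$ is unchanged. In the outer windows it is zero. In particular, $f$ now also vanishes at all readings of $\eta_\pm=(v_\pm,0,\dots,0)$. Note that $f\le1+L^2$ everywhere.

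*Step 2: A feasible signed mixture.* Consider a formulation with error at most $B$ and inequalities $\lambda_k(\omega)\ge0$, $k\le t$. For $y=s(\eta)$ the maximum of $\ell_y$ over $P$ is zero. Since $-\log(1-x)\ge x$, there is $\omega_\eta\in Q$ with
$$\|g(\omega_\eta)-s(\eta)\|_1\le B.$$

Let $x_k$ maximize $\lambda_k(\omega_x)$ over $X$, and put
$$T_{k,\theta}=\{x\in X:\lambda_k(\omega_x)>\theta\lambda_k(\omega_{x_k})\},\qquad
\Delta_k=\int_0^1\big(\tau|T_{k,\theta}\cap U|-|T_{k,\theta}\cap Z|\big)_+\,d\theta.$$
Integrating over these level sets gives
$$\sum_{x\in Z}\lambda_k(\omega_x)-\tau\sum_{x\in U}\lambda_k(\omega_x)+\Delta_k\lambda_k(\omega_{x_k})\ge0.\tag{2}$$
By (1) we can fix an outcome with $\sum_k\Delta_k\le C_0t$. Suppose, for a contradiction, that
$$C_0t\le\frac{\tau\rho N}{2(1+L^2)}.$$

Form a signed measure by adding mass $1$ at each point of $Z$, mass $-\tau$ at each point of $U$, mass $\Delta_k$ at each $x_k$, and mass $4N$ at each of $\eta_\pm$. Its total mass lies between $7N$ and $10N$. Let $\nu$ be its normalization to total mass one. Then $\nu(\eta_\pm)\ge2/5$, the negative part of $\nu$ has mass at most $1/7$, and $\|\nu\|_1\le2$. For any function $F\le1+L^2$ that equals one on $U$ and zero on $Z\cup\{\eta_\pm\}$,
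$$\int F\,d\nu\le-\tau\rho/20.\tag{3}$$

The affine combination $\omega^*=\int\omega_x\,d\nu(x)$ satisfies the equations defining $Q$, and by (2) it satisfies the inequalities. Put $q^*=g(\omega^*)\in G$ and $\bar q=\int s\,d\nu$. Then $\|q^*-\bar q\|_1\le2B$. Moreover $\bar q_i=1$ if $v_i\le v_-$, $\bar q_i=0$ if $v_i>v_+$, and $\bar q_i\in[1/4,3/4]$ otherwise.

*Step 3: Linearizing the likelihood.* Call $i$ *regular* if $|q_i^*-\bar q_i|\le1/8$. At most $16B$ observations are irregular, and for these we set $y_i=1\{q_i^*\ge1/2\}$. For regular $i$, set $y_i=1$ if $v_i\le v_-$ and $y_i=0$ if $v_i>v_+$. The remaining responses are chosen in Step 4.

Let $\ell^\circ$ be the log likelihood of the regular observations. However the remaining responses are chosen, each regular response has probability at least $1/8$ under both $q^*$ and $\bar q$. Therefore
$$\ell_y(q^*)\ge\ell^\circ(\bar q)-16B-16B\log2\ge\ell^\circ(\bar q)-32B.$$

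For regular $i$, put $r_i=1/\bar q_i$ if $y_i=1$ and $r_i=-1/(1-\bar q_i)$ if $y_i=0$, so that $1\le|r_i|\le4$. Let $H(\eta)=\sum_{i\text{ regular}}r_is_i(\eta)$. By concavity, every $q\in P$ satisfies
$$\ell_y(q)\le\ell^\circ(q)\le\ell^\circ(\bar q)+\max_\eta H(\eta)-\int H\,d\nu.$$
Since the error of the formulation is at most $B$,
$$\int H\,d\nu-\max_\eta H(\eta)\le33B.\tag{4}$$

*Step 4: Choosing the responses.* Let $K=20(33B+12L'+1)/(\tau\rho)$. Write $\varphi_z=\varphi_l$ if $z=\zeta_l$, and $\varphi_z\equiv0$ for the other covariate values. Define
$$E_z(u)=\varphi_z(v_-)-\frac1K\sum_{i\text{ regular},\,z_i=z}r_i\big(1\{v_i\le u\}-1\{v_i\le v_-\}\big),$$
and put $E(\eta)=1+\sum_zE_z((1,z^\top)\eta)$. Then $H+KE$ is constant.

Cut $(v_-,v_+]$ into left-open, right-closed intervals with lengths between $h$ and $2h$. For each $z$, visit the regular observations in this range in order of price. Choose each response, and hence the sign of $r_i$, so as to move the running value of $E_z$ toward the value of $\varphi_z$ at the right end of the current interval. If the two values agree, either sign will do.

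Each step has length between $1/K$ and $4/K$. Take the constant $C$ in the theorem so large that $C(B+1)-16B\ge(L+1)K+4$ for all $B\ge0$. At a level, every interval then contains enough regular observations to bring the running value within $4/K$ of its target, where it stays. So throughout each interval $E_z$ is within $4/K$ of the segment joining the values of $\varphi_z$ at the two ends. This also holds at the other covariate values, where the target is always zero.

Outside $[v_-,v_+]$, the function $E_z$ rises by $1/K$ at each regular price as we move away from that range. At a level it is therefore at least $L$ at distance $h$ or more from the range.

It follows that every $\eta$ has a reading $u$ with $E(\eta)\ge f(u)-4L'/K$. Hence $\min E\ge-4L'/K$. If $\eta\in X\cup\{\eta_\pm\}$, all its indices lie in $[v_-,v_+]$, so it also has a reading $u'$ with $E(\eta)\le f(u')+4L'/K$. On this set, then, $E$ is within $4L'/K$ of a function to which (3) applies. Thus $\int E\,d\nu\le-\tau\rho/20+8L'/K$, and
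$$\int H\,d\nu-\max H=K\Big(\min E-\int E\,d\nu\Big)\ge\frac{K\tau\rho}{20}-12L'=33B+1.$$
This contradicts (4). Hence $t\ge cN\ge ch^{-d}$. ∎

### Proof of Proposition 1

At each covariate value, sort the observations by price and cut the list into blocks of $b$, with the last block possibly shorter. Retain the first and last observation of each block. The retained hyperplanes determine $O((n/b)^d)$ patterns. Choose one $\eta$ for each pattern. Let $G\subset P$ be the convex hull of the corresponding vectors $s(\eta)$ together with the all-zero and all-one vectors. It has a formulation with one inequality for each of these points.

Given $q\in P$, moving mass to the chosen points gives $q'\in G$ that agrees with $q$ at the retained observations. Mix each of $q$ and $q'$ with $(1/2,\dots,1/2)$, giving the latter weight $b/n$. Call the results $\tilde q$ and $\tilde q'$. Then $\tilde q'\in G$, and
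$$\ell_y(\tilde q)\ge\ell_y(q)+n\log(1-b/n)\ge\ell_y(q)-2b.$$

Both vectors are monotone along each sorted list, and they agree at the ends of each block. On a block, their log likelihoods thus differ by at most $b$ times the sum of the variations of $\log\tilde q_i$ and $\log(1-\tilde q_i)$ over that block. Along a whole list each variation is at most $\log(2n/b)$. Summing over the $L'$ lists gives the result. ∎

### Proof of Theorem 2

The bracketed points form a bounded set, so $X$ is finite. We may assume that it is nonempty.

*Step 1: Consequences of exactness.* Any inequality $\beta^\top q\le\beta_0$ with $\beta\ge0$ that holds at all $A(\eta)$ also holds on $G$. To see this, suppose that $q^*\in G$ violates it. Set $\beta_i=0$ wherever $q_i^*=0$, and decrease the other positive coefficients slightly so that all $w_i=\beta_iq_i^*$ are rational. The inequality remains valid and violated. With $W=\sum_iw_i>\beta_0\ge0$, Jensen's inequality gives
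$$\sum_iw_i\log(q_i/q_i^*)\le W\log(\beta^\top q/W)<0$$
for all $q\in\operatorname{conv}\{A(\eta)\}$. Scaling $w$ to be integral contradicts exactness.

In particular $G\subset[0,1]^n$. For the weights $w=A(\eta)$ the maximum is zero. Hence there is $\omega_\eta\in Q$ with $g(\omega_\eta)\ge A(\eta)$ coordinatewise.

*Step 2: Implementing $f$.* For each $x\in X$ and each level, fix a bracket $J_l(x)=[v_i,v_{i'})$. Apply Lemma 1 and put
$$\chi_l(u)=\max\{L-\varphi_l(a_l^\top x):x\in X,\ u\in J_l(x)\},$$
with the maximum of the empty set equal to zero. This right-continuous step function rises only at prices with response one, and falls only at prices with response zero. So $\chi_l(a_l^\top\eta)$ is a constant plus a nonnegative combination of the $A_i(\eta)$. There is therefore an affine function $F(q)=\beta_0-\beta^\top q$, with $\beta\ge0$, such that
$$F(A(\eta))=1+\sum_l\big(L-\chi_l(a_l^\top\eta)\big).$$

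If some $a_l^\top\eta$ lies in no bracket, the right side is positive. Otherwise it equals $f(u)$ for some $u$ with $|u_l-a_l^\top\eta|\le h$ for all $l$. Thus $F\ge0$ at every $A(\eta)$, and by Step 1 also on $G$. For $x\in Z$,
$$0\le F(g(\omega_x))\le F(A(x))=0.$$

Now let $x\in U$, and let $\mathcal I$ be the set of its $2L$ bracketing observations. If $A_i(\eta)=1$ for all $i\in\mathcal I$, then the vector $u$ above is a reading of $x$, so $F(A(\eta))=1$. The inequality
$$F(q)+\sum_{i\in\mathcal I}(1-q_i)\ge1$$
therefore holds at every $A(\eta)$, and hence on $G$. It gives $F(g(\omega_x))\ge1$.

*Step 3: Faces.* For nonempty $T\subset X$, let $\Phi_k(T)$ be the smallest face of $K_k$ containing $\{\lambda_k(\omega_x):x\in T\}$. Start from a set $T'$ supplied by Lemma 1(c). As long as possible, pass to a subset that has at least a fraction $\tau$ of the current points and a strictly smaller face. This stops in fewer than $\kappa$ steps.

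Using the resulting sets as pieces gives, for each $k$, a $\tau^\kappa$-partition of $X$. Each of its pieces $T$ has the property that every subset with at least $\tau|T|$ points generates the whole face $\Phi_k(T)$.

Suppose that $tC_0\tau^{-j\kappa}<\rho|X|$. By Lemma 2 and Lemma 1(b), there is an outcome for which some $x\in U$ lies in no bad piece of any of the $t$ partitions. For each $k$, the piece $T$ containing $x$ then has $|T\cap Z|\ge\tau|T|$. Hence $Z$ is nonempty and
$$\lambda_k(\omega_x)\in\Phi_k(T)=\Phi_k(T\cap Z)\subset\Phi_k(Z).$$

Let $\bar\omega$ be the average of the $\omega_{x'}$ over $x'\in Z$. The smallest face containing $\lambda_k(\bar\omega)$ is $\Phi_k(Z)$, so this point lies in the relative interior of that face. Consequently $\bar\omega+\theta(\bar\omega-\omega_x)\in Q$ for small $\theta>0$. At this point $F\circ g\le-\theta$, contradicting Step 2. Thus
$$t\ge\rho\tau^{j\kappa}|X|/C_0\ge c^\kappa|X|.\qquad∎$$

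### Proof of Corollary 1

Choose $\eta_0$ in the relative interior of the convex hull of the support of $F_0$. Each $a_l^\top\eta_0$ lies strictly between the essential infimum and supremum of $a_l^\top\eta$. Hence, at level $l$ and at prices near $a_l^\top\eta_0$, both responses have probability bounded away from zero.

Take a $1/n$-separated grid of order $n^d$ points in a small fixed neighborhood of $\eta_0$. Let $X$ consist of the grid points $x$ for which each level has a response one with price in $(a_l^\top x-\frac1{2n},a_l^\top x]$ and a response zero with price in $(a_l^\top x,a_l^\top x+\frac1{2n}]$. These points are $1/n$-bracketed.

One observation meets any given one of these $2L$ requirements with probability at least $c/n$. Splitting the sample into $2L$ groups shows that each grid point belongs to $X$ with probability bounded away from zero. Thus $\mathbb E|X|\ge cn^d$.

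Replacing one observation affects only the grid points in two slabs of width $O(1/n)$, so it changes $|X|$ by at most $D=O(n^{d-1})$. The bounded differences inequality of McDiarmid (1989) states that
$$\mathbb P(|X|\le\mathbb E|X|-a)\le\exp\{-2a^2/(nD^2)\}.$$
It gives $|X|\ge cn^d$ with probability at least $1-e^{-cn}$. Theorem 2 supplies the lower bound, and the Gu–Koenker program supplies the upper bound. ∎

We now verify the remark on perturbations. The inequalities in Step 2 of the proof of Theorem 2 involve only observations at the levels, so we consider the patterns of those observations. Almost surely no grid point lies on one of their hyperplanes, and any of their hyperplanes that share a point have independent normals.

Let $\mathcal O$ consist of the observations giving the lowest left end and the highest right end of a bracket at each level. The half-spaces $\{A_i=1\}$, $i\in\mathcal O$, cut out a bounded region with $X$ in its interior. This region stays uniformly bounded under small perturbations.

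A sufficiently small perturbation preserves the patterns at $X$. It also creates no new pattern in the region. Otherwise, along a sequence of perturbations tending to zero, points realizing a fixed new pattern would have a limit point. The original hyperplanes through that point have independent normals, so the pattern would already occur near it.

Adding a large multiple of $\sum_{i\in\mathcal O}(1-q_i)$ to $F$ therefore keeps the inequalities of Step 2 valid for the perturbed sample. The added term vanishes at $A(x)$ and at $g(\omega_x)$ for $x\in X$. The rest of the proof is unchanged.

### Proof of Theorem 3

We split the covariate values into two groups, following the meet in the middle idea of Horowitz and Sahni (1974).

At each of the $L'$ values, the prices cut the line into at most $n+1$ intervals. The vector $s(\eta)$ is determined by the tuple of intervals containing the $L'$ indices of $\eta$. Call a tuple *feasible* if it arises in this way, and choose a witness $\eta$ for each feasible tuple. Shrink each interval to the convex hull of the witness indices that lie in it. The intervals are now compact, and the feasible tuples are unchanged.

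Let $\mathcal C\subset\mathbb R^{L'}$ be the subspace of index vectors. By separation, a tuple $(I_l)$ is feasible if and only if
$$\sum_l\min_{u\in I_l}\beta_lu\le0\qquad\text{for all }\beta\in\mathcal C^\perp.$$
The left side is linear in $\beta$ on each closed orthant. It therefore suffices to test generators of the intersections of $\mathcal C^\perp$ with the orthants. Their number $D$ does not depend on $n$.

Split the covariate values into two groups of size at most $\lceil L'/2\rceil$. There are $M=O(n^{\lceil L'/2\rceil})$ half-tuples. Feasibility now says that a point of $\mathbb R^D$ determined by the first half is coordinatewise at most a point determined by the second.

Such a dominance relation is a union of complete bipartite relations whose vertex sets have total size $O(M\log^DM)$, by the recursion of Bentley (1980). Order the points by their first coordinate, placing first halves earlier in case of ties, and split at the median. Treat each side recursively. Treat the first halves before the split and the second halves after it using only the remaining $D-1$ coordinates. When no coordinates remain, the relation is complete.

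For each complete bipartite relation, introduce a nonnegative mass for each of its vertices, and require its two sides to have equal total mass. Require these totals to sum to one over all the relations. Each coordinate of $s$ depends on only one half-tuple, so the masses determine a vector $q$ linearly.

Coupling the two sides of each relation independently shows that $q\in P$. Conversely, every feasible tuple belongs to some relation, so every vertex of $P$ is obtained. The only inequalities are the $O(M\log^DM)$ nonnegativity constraints. ∎
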